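\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Lp}{L(X,k,\veps)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the $k$-Means Cost Function: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the rate at which the optimal $k$-means cost falls when more centers are allowed. For a dataset $X \subseteq \R^d$ with $n$ points, let $\Lp$ be the number of centers needed to bring the cost down to $\veps$ times the optimal cost with $k$ centers. Bhattacharya, Freund and Jaiswal bounded this quantity from above and below using covering and packing numbers of the sphere. We give a simpler, self-contained proof of both bounds, with constants independent of the dimension. The upper bound comes from sorting the points and rounding each of them once. The lower bound comes from a dataset whose point with index $i$ lies at distance $1/\sqrt{i}$ from its center, so that $\log n$ appears as a harmonic sum. This instance also closes a gap in the original lower bound proof. As a by-product, we show that in any fixed dimension the worst-case value of $\Lp$ is $\Theta(T\log(1+n/T))$ for every $n$, where $T = k\veps^{-d/2}$ and $\veps \le 1/8$.
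\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-means objective is a standard measure of how well a few centers represent a set of points in Euclidean space. We recall its definition.

\begin{definition}[$k$-Means problem]
The cost of a finite set of centers $C \subseteq \R^d$ on a dataset $X \subseteq \R^d$ is $\Phi(C,X) \equiv \sum_{x \in X} \min_{c \in C} \norm{x-c}^2$. The $k$-means problem asks for $k$ centers of least cost, and this least cost is written $\Delta(X,k)$.
\end{definition}

Additional centers can only lower the cost. The following quantity records how many centers it takes to lower it by a prescribed factor.

\begin{definition}
For $0 < \veps \le 1$, we write $\Lp$ for the least size of a set $S \subseteq \R^d$ with $\Phi(S,X) \le \veps \cdot \Delta(X,k)$.
\end{definition}

The bounds on $\Lp$ involve two parameters of the unit sphere $\Sp \subseteq \R^d$.

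\begin{definition}[Covering number]
A set $V \subseteq \Sp$ is an $\eta$-covering set if each unit vector is within distance $\eta$ of a member of $V$. The least size of such a set is $\N(\Sp,\eta)$.
\end{definition}

\begin{definition}[Packing number]
A set $U \subseteq \Sp$ is an $\eta$-packing set if distinct members of $U$ are at distance at least $\eta$. The largest size of such a set is $\Pa(\Sp,\eta)$.
\end{definition}

Our goal is a short proof of the main theorem of Bhattacharya, Freund and Jaiswal~\cite{bfj}.

\begin{theorem}[Main result for $k$-means]\label{thm:main}
Let $d,k \ge 1$ be integers and let $0 < \veps \le 1/8$. The following bounds hold with universal constants.
\begin{enumerate}
\item Every dataset $X \subseteq \R^d$ with $n \ge 2$ points satisfies
\[
\Lp = O\left(\frac{\N(\Sp,\sqrt{\veps/2}) \cdot k \cdot \log n}{\sqrt{\veps}}\right).
\]
\item For every $n \ge \big(\Pa(\Sp,\sqrt{8\veps}) \cdot k/\sqrt{\veps}\big)^2$, some dataset $X \subseteq \R^d$ with $n$ points satisfies
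\[
\Lp = \Omega\left(\frac{\Pa(\Sp,\sqrt{8\veps}) \cdot k \cdot \log n}{\sqrt{\veps}}\right).
\]
\end{enumerate}
\end{theorem}

The first part allows repeated points, and the dataset for the second part has none. Since $\Lp \le n$, the second part can hold only when $n$ is large enough, a requirement that is left implicit in~\cite{bfj}. We actually prove a lower bound for every $n$ (Theorem~\ref{thm:lower}), which lets the exponent $2$ be replaced by any constant larger than $1$. The next theorem shows that, in any fixed dimension, this lower bound has the right order for all $n$.

\begin{theorem}[Tight bound in fixed dimension]\label{thm:tight}
Let $n,k \ge 1$ be integers, let $0 < \veps \le 1/8$, and put $T = k\veps^{-d/2}$. The maximum of $\Lp$ over datasets $X \subseteq \R^d$ with $n$ points is $\Theta(T \log(1+n/T))$, with constants depending only on $d$.
\end{theorem}

\subsection{Applications and related work}

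We first recall how the bounds are used, and then compare each half of our proof with the earlier arguments. The proof in~\cite{bfj} is the only previous proof of Theorem~\ref{thm:main} that we know of.

\subsubsection{Pseudo-approximation and coresets}

A set $S$ with $\Phi(S,X) \le \veps \cdot \Delta(X,k)$ is called a movement-based coreset in~\cite{bfj}, so $\Lp$ is the size of the smallest one. That paper combines Theorem~\ref{thm:main} with a result of Aggarwal, Deshpande and Kannan~\cite{adk} to bound the number of steps after which $k$-means++ seeding finds such a set, and derives ordinary coresets from it. Recently, Dallal and Krauthgamer~\cite{dk} studied a related notion for min-sum clustering, where a factor of $\log n$ is again unavoidable.

\subsubsection{Upper bounds}

Har-Peled and Mazumdar~\cite{hm} built coresets from grids that grow exponentially coarser away from the centers. As noted in~\cite{bfj}, the bound $\Lp = O((9d/\veps)^{d/2} \cdot k \log n)$ is implicit in the work of Ackermann et al.~\cite{streamkm}. The proof in~\cite{bfj} follows Har-Peled and Kushal~\cite{hk} in projecting each optimal cluster onto a fan of lines. On each line it then applies a one-dimensional lemma, which fixes a threshold, uses an arithmetic grid below it and a geometric grid above it, and analyses the two ranges separately.

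We keep the fan of directions, but group the points by the \emph{rank} of their distance to the optimal centers. One inequality then handles every point of every cluster. There is no projection step, no one-dimensional lemma, and no split into near and far points. The charging argument is the one behind Cauchy's condensation test. In clustering, its closest relative is the successive sampling of Mettu and Plaxton~\cite{mp}, who repeatedly set aside a constant fraction of the points and charge their radius to points that are farther away.

\subsubsection{Lower bounds}

The instance in~\cite{bfj}, which draws on~\cite{bja}, has $k$ distant fans whose directions form a packing set. Each line carries $r^{2(t-j)}$ copies of the points at distance $r^j$ from the center, for $1 \le j \le t$. The ratio $r = \lceil 1+\sqrt{32\veps}\,\rceil$ is an integer, and hence so are the multiplicities. However, $r \ge 2$, so the instance occupies only $O(\Pa(\Sp,\sqrt{8\veps}) \cdot k \log n)$ locations. As written, it therefore cannot give the factor $1/\sqrt{\veps}$. A repair along the same lines calls for a non-integer ratio, rounded multiplicities, and padding to exactly $n$ points.

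From~\cite{bfj} we take the distant fans and the idea of asking which balls of relative radius $\sqrt{2\veps}$ contain a center. We replace the levels and multiplicities by single points at distances $1/\sqrt{i}$, dealt to the rays in turn. This gives the full bound directly in $\R^d$, for any prescribed number of points.

\subsubsection*{Organization of the Paper}

Section~\ref{sec:bounds} contains the whole proof of Theorem~\ref{thm:main} and uses no outside results. Section~\ref{sec:fixed} deduces Theorem~\ref{thm:tight}, with the help of a standard volume estimate that is proved in Appendix~\ref{sec:appen}.

\section{Bounds for Euclidean $k$-means}\label{sec:bounds}

Both bounds use the law of cosines in the following form. For unit vectors $u,v$ and reals $a,b \ge 0$,
\begin{equation}\label{eqn:cos}
\norm{au-bv}^2 = (a-b)^2 + ab\,\norm{u-v}^2 .
\end{equation}
Indeed, each side equals $a^2+b^2-2ab\langle u,v\rangle$. We begin with the upper bound.

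\begin{theorem}[Upper bound for Euclidean $k$-means]\label{thm:upper}
Let $0 < \veps \le 1$ and $m = \lceil 2/\sqrt{\veps}\,\rceil$. Every dataset $X \subseteq \R^d$ with $n$ points satisfies
\[
\Lp \le \N(\Sp,\sqrt{\veps/2}) \cdot k \cdot m \cdot \log_2(2n).
\]
\end{theorem}

\begin{proof}
Let $C$ be an optimal set of $k$ centers and let $V$ be a smallest $\sqrt{\veps/2}$-covering set. Write the data points as $x_i = c_i + r_i u_i$, where $c_i \in C$ is a center nearest to $x_i$ and $u_i$ is a unit vector, and number them so that $r_1 \ge \dots \ge r_n \ge 0$. Thus $\sum_i r_i^2 = \Delta(X,k)$. The size of the set
\[
S = \Big\{\, c + \tfrac{j}{m}\, r_p\, v \;:\; c \in C,\ v \in V,\ j \in \{0,\dots,m-1\},\ p \in \{1,2,4,\dots\},\ p \le n \Big\}
\]
is within the claimed bound.

Given $i$, let $p$ be the power of two with $i/2 < p \le i$, so that $r_i \le r_p \le r_{\lceil i/2\rceil}$. Choose $b = \frac{j}{m} r_p$, with $0 \le j < m$, such that $b \le r_i \le b + r_p/m$, and choose $v \in V$ with $\norm{u_i-v}^2 \le \veps/2$. Then $c_i + bv \in S$, and (\ref{eqn:cos}) gives
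\begin{equation}\label{eqn:round}
\norm{x_i-(c_i+bv)}^2 = (r_i-b)^2 + r_i b\,\norm{u_i-v}^2 \le \frac{\veps}{4}\, r_{\lceil i/2\rceil}^2 + \frac{\veps}{2}\, r_i^2 .
\end{equation}
Each index occurs as $\lceil i/2\rceil$ at most twice, so summing over $i$ yields $\Phi(S,X) \le \veps \cdot \Delta(X,k)$.
\end{proof}

In the lower bound instance, the cost of $k$ given centers is a harmonic sum, and any one new center can help with only a small part of that sum.

\begin{theorem}[Lower bound for Euclidean $k$-means]\label{thm:lower}
Let $0 < \veps \le 1/8$ and $M = \lfloor \Pa(\Sp,\sqrt{8\veps}) \cdot k/\sqrt{2\veps} \rfloor$. For every $n \ge 1$, there is a set $X \subseteq \R^d$ of $n$ distinct points with
\[
\Lp \ge \frac{M}{34}\, \ln\Big(1+\frac{n}{M}\Big).
\]
\end{theorem}

\begin{proof}
Put $\delta = \sqrt{2\veps} \le 1/2$. Let $U$ be a largest $2\delta$-packing set, let $C$ consist of $k$ points at pairwise distance at least $3$, and let $K = k|U|$, so that $M = \lfloor K/\delta \rfloor$. List the $K$ pairs in $C \times U$ cyclically, with period $K$, as $(c_1,u_1),(c_2,u_2),\dots$. The dataset $X$ consists of the points
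\[
x_i = c_i + \frac{u_i}{\sqrt{i}}, \qquad M \le i < M+n .
\]
They are distinct because their distances to $C$ are distinct. Call $1/i$ the \emph{weight} of $x_i$. The total weight $W$ satisfies $W = \Phi(C,X) \ge \Delta(X,k)$ and $W \ge \int_M^{M+n} dt/t = \ln(1+n/M)$.

Say that $s \in \R^d$ \emph{serves} $x_i$ if $\norm{s-x_i} < \delta/\sqrt{i}$. We claim that any $s$ serves weight at most $17/M$. Suppose that $s$ serves $x_i$ and $x_j$ with $i<j$, and put $a = 1/\sqrt{i}$ and $b = 1/\sqrt{j}$. Then $\norm{x_i-x_j} < \delta(a+b) \le 1$. This forces $\norm{c_i-c_j} < 3$, so $c_i = c_j$, and (\ref{eqn:cos}) gives
\[
(a-b)^2 + ab\,\norm{u_i-u_j}^2 \;<\; \delta^2(a+b)^2 \;\le\; (a-b)^2 + 4\delta^2 ab .
\]
Hence $\norm{u_i-u_j} < 2\delta$, which means that $u_i = u_j$ and $j \equiv i \pmod K$. The same display shows that $a-b < \delta(a+b)$, and so
\[
\frac{j}{i} = \frac{a^2}{b^2} < \Big(\frac{1+\delta}{1-\delta}\Big)^2 = 1+\frac{4\delta}{(1-\delta)^2} \le 1+16\delta .
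\]
Therefore, if $i$ is the least index served by $s$, then $s$ serves at most $1+16\delta i/K$ points, each of weight at most $1/i$. Their total weight is at most $1/i + 16\delta/K \le 17/M$, as claimed.

Now let $S$ satisfy $\Phi(S,X) \le \veps \cdot \Delta(X,k) \le \veps W$. A point served by no member of $S$ costs at least $\delta^2 = 2\veps$ times its weight, so such points have total weight at most $W/2$. The remaining weight is served, and thus $|S| \cdot 17/M \ge W/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first part follows from Theorem~\ref{thm:upper}, since $m \le 3/\sqrt{\veps}$ and $\log_2(2n) \le 2\log_2 n$. For the second part, let $Q = \Pa(\Sp,\sqrt{8\veps}) \cdot k/\sqrt{\veps}$, so that $Q/3 \le M \le Q$. If $n \ge Q^{1+\alpha}$ with $\alpha>0$, then $n/M \ge n^{\alpha/(1+\alpha)}$, and Theorem~\ref{thm:lower} gives $\Lp \ge \frac{\alpha}{102(1+\alpha)}\, Q \ln n$. The stated bound is the case $\alpha = 1$.
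\end{proof}

\section{Bounds in fixed dimension}\label{sec:fixed}

To match Theorem~\ref{thm:lower} for small $n$ as well, it suffices to make the farthest points into centers.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $B = \N(\Sp,\sqrt{\veps/2}) \cdot k \cdot m$, with $m$ as in Theorem~\ref{thm:upper}, and let $f(t) = t\log_2(1+n/t)$ for $t>0$. By Lemma~\ref{lem:volume}, both $B$ and $M$ are $\Theta(T)$. Since $f(t)$ increases and $f(t)/t$ decreases, both $f(B)$ and $f(M)$ are $\Theta(f(T))$. The lower bound now follows from Theorem~\ref{thm:lower}, and it remains to show that $\Lp \le 2f(B)$ for every $X$.

If $n \le B$, then $\Lp \le n \le f(B)$, because $y \le \log_2(1+y)$ for $0 \le y \le 1$. If $n > B$, we repeat the proof of Theorem~\ref{thm:upper} with $p \in \{B,2B,4B,\dots\}$, $p \le n$, and add $x_1,\dots,x_B$ to $S$. These $B$ points now cost nothing. Every $i > B$ still has a value of $p$ with $i/2 < p \le i$, so (\ref{eqn:round}) applies to it. Hence $\Phi(S,X) \le \veps \cdot \Delta(X,k)$ as before, and
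\[
|S| \le B + B\log_2(2n/B) = B\log_2(4n/B) \le 2f(B),
\]
where the last step uses $4y \le (1+y)^2$.
\end{proof}

\appendix
\section{Bounds on $\N(\Sp,\eta)$ and $\Pa(\Sp,\eta)$}\label{sec:appen}

The following standard estimate is needed only for Theorem~\ref{thm:tight}.

\begin{lemma}\label{lem:volume}
For $0 < \eta \le 1$, we have $(2\eta)^{1-d} \le \N(\Sp,\eta) \le \Pa(\Sp,\eta) \le 4^d \eta^{1-d}$.
\end{lemma}

\begin{proof}
A largest $\eta$-packing set is an $\eta$-covering set, which gives the middle inequality. Normalize volume so that the unit ball has volume $1$. The shell $A = \{x : 1-\eta \le \norm{x} \le 1+\eta\}$ has volume $(1+\eta)^d-(1-\eta)^d$, which lies between $2\eta$ and $2^d\eta$. The closed balls of radius $2\eta$ around an $\eta$-covering set cover $A$, so $\N(\Sp,\eta) \cdot (2\eta)^d \ge 2\eta$. The open balls of radius $\eta/2$ around an $\eta$-packing set are disjoint subsets of $A$, so $\Pa(\Sp,\eta) \cdot (\eta/2)^d \le 2^d\eta$.
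\end{proof}

\end{document}
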